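# On Hiding When Cache Misses Occur

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially private (DP) cache can hide the total number of its misses, but Ghazi et al. showed that hiding the sequence of misses forces a constant miss rate. We ask how finely an observer may be allowed to resolve the misses in time. Suppose that $T$ requests are cut into public windows, that the observer sees the number of misses in every window, and that dummy misses may be added at the end of a window. For $\varepsilon\le 1$ and cache size $k$, we give an $(\varepsilon,\delta)$-DP algorithm with competitive ratio at most $O(\log k)$ and $O(L)$ extra misses per window, where $L=\frac1\varepsilon\ln\frac T\delta$. This overhead depends neither on $k$ nor on the number of windows. We then show that the entire sequence of misses can be hidden by a cache that sees $w\le \min\{k,T/2\}$ requests ahead and may prefetch, with at most one load per step. The extra miss rate is $O(\eta)$ for $\eta=\min\{1,L/w\}$, and the competitive ratio is $O(\log\frac2\eta)$. Both overheads are necessary on every input, up to constant factors, when $\varepsilon\ge 1/T$, $\delta\le 1/T^2$, and there are at least $500k$ pages.

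## 1 Introduction

An online caching algorithm keeps a few pages in fast memory and must decide what to evict before it knows what will be requested next. Its performance is well understood: with a cache of size $k$, the best competitive ratio is $k$ for deterministic algorithms [ST85] and $\Theta(\log k)$ for randomized ones [FKL+91]. Cache misses are also slow and visible on the memory bus, so they tell an observer something about the requests.

Ghazi, Kumar, Manurangsi, Nelson, Sealfon, and Zhou [GKM+26] proposed to limit this leakage with differential privacy (DP) [DMNS06], and they studied two observers. The first sees whether each request misses. Against it, they proved that a linear number of misses is unavoidable. The second sees one number, the total count of misses. Against it, they obtained a logarithmic competitive ratio.

Many observers lie between these two. They time each job that a server runs, or sample a counter periodically, and so they learn roughly *when* the misses occur. This raises the following question: *what does privacy cost as a function of the observer's time resolution?* We answer it up to constant factors in the usual range of privacy parameters. The answer also shows how a prefetching cache can withstand the first observer.

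### 1.1 Our Contributions

Let $\mathcal R=r_1,\dots,r_T$ be a sequence of requests to pages in $[n]$. The sequence is fixed in advance and its length $T\ge4$ is known. The cache holds $k$ pages and starts empty. Every page load counts as a *miss*, including a *dummy* load of a page that is already cached. The *cost* of an algorithm is its number of misses, and $\mathsf{OPT}$ is the optimal offline cost. An algorithm is $(\alpha,\beta)$*-competitive* if its cost is at most $\alpha\cdot\mathsf{OPT}+\beta$. We write $\mathcal R\sim\mathcal R'$ if the two sequences differ in at most one position. Throughout,

$$0<\varepsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad L=\frac1\varepsilon\ln\frac T\delta .$$

**Window-DP.** Fix a public partition of $[T]$ into consecutive intervals $I_1,\dots,I_m$, called *windows*. A *window algorithm* serves the requests online and loads an absent page only when it is requested. After the last request of a window it may incur dummy misses, which count toward that window. Let $\mathsf{cnt}_j$ be the number of misses in window $j$.

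**Definition 1.1** (Window-DP)**.** *A window algorithm is $(\varepsilon,\delta)$-winDP if, for all $\mathcal R\sim\mathcal R'$ and all $S\subseteq\mathbb Z^m$, the vector $\mathsf{cnt}=(\mathsf{cnt}_1,\dots,\mathsf{cnt}_m)$ satisfies*

$$\Pr[\mathsf{cnt}(\mathcal R)\in S]\le e^\varepsilon\Pr[\mathsf{cnt}(\mathcal R')\in S]+\delta .$$

With one window this is the cost-DP requirement of [GKM+26], and with $T$ windows it is their sequence-DP requirement. The conventions differ in one respect. Their algorithms incur at most one miss per request. Our window algorithm incurs at most $|I_j|$ misses in window $j$, but it issues its dummy misses together at the end of the window.

**Main Results.** The cost-DP algorithm of [GKM+26] has competitive ratio $O(\log\frac{kT}\delta)$ and additive term $O(\frac k\varepsilon\log^2\frac{kT}\delta+L^2)$. One can obtain window-DP by restarting it from an empty cache in each window. However, *any* algorithm restarted in this way pays $\min\{|I_j|,k\}$ in window $j$ on a sequence that cycles through $k$ pages. It therefore misses on every request once the windows are shorter than $k$. We show that the overhead need not depend on $k$. Let

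$$\Gamma=\sum_{j=1}^m\min\{|I_j|,L\}\ \le\ mL .$$

**Theorem 1.2.** *For every partition into windows, there is an $(\varepsilon,\delta)$-winDP window algorithm that is*

$$\Big(O\big(\log(2+\min\{k,T/\Gamma\})\big),\ O(\Gamma)\Big)\text{-competitive},$$

*both in expectation and with probability at least $1-\delta$. It always satisfies $\mathsf{cnt}_j\le|I_j|$ for all $j$.*

Next we return to the observer who sees every step. A *prefetching algorithm with lookahead $w$* knows $r_1,\dots,r_{t+w-1}$ at step $t$. It performs at most one load in that step, of any page it chooses, after which $r_t$ must be in the cache. As in [GKM+26], it is *$(\varepsilon,\delta)$-seqDP* if the binary sequence recording which steps have a load is $(\varepsilon,\delta)$-DP.

**Theorem 1.3.** *Let $1\le w\le\min\{k,T/2\}$ and $\eta=\min\{1,L/w\}$. There is an $(\varepsilon,\delta)$-seqDP prefetching algorithm with lookahead $w$ and cache size $k$ that is $\big(O(\log\frac2\eta),\,O(\eta T)\big)$-competitive, both in expectation and with probability at least $1-\delta$.*

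Thus, when $k$ is large compared with $L$, a lookahead of $O(L)$ suffices for a constant competitive ratio and an arbitrarily small constant extra miss rate. Both additive terms are optimal.

**Theorem 1.4.** *Assume that $n\ge500k$, $\varepsilon\ge1/T$, and $\delta\le1/T^2$.*

1. *Every $(\varepsilon,\delta)$-winDP window algorithm has expected cost $\Omega(\Gamma)$ on every sequence.*
2. *Every $(\varepsilon,\delta)$-seqDP prefetching algorithm with lookahead $w\le\min\{k,T/2\}$ has expected cost $\Omega(T\min\{1,L/w\})$ on every sequence.*
3. *If $T\ge2k$, every $(\varepsilon,\delta)$-seqDP prefetching algorithm, even with unlimited lookahead, has expected cost $\Omega(T\min\{1,L/k\})$ on a sequence with $\mathsf{OPT}=k$.*

Part 3 explains the restriction $w\le k$: further lookahead cannot lower the extra miss rate on long inputs. Part 2 with $w=1$ shows that prefetching alone does not help. Lookahead alone does not help either. Without prefetching, the first request to a page always misses, so for $n\ge T$ privacy forces every step to miss with probability at least $1-\delta$.

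Finally, on long inputs the ratios in Theorems 1.2 and 1.3 are optimal for their additive terms, provided those terms are at most $T/32$. This needs no privacy assumption and follows from a classical argument (cf. [FKL+91, You94]).

**Proposition 1.5.** *Let $n\ge2k$, $T\ge2k^3$, and $0<\eta\le\frac1{32}$. If a window algorithm, or a prefetching algorithm with lookahead at most $k$, is $(\alpha,\eta T)$-competitive in expectation, then $\alpha=\Omega(\log(2+\min\{k,1/\eta\}))$.*

We leave open whether Theorem 1.2 holds with at most one miss per request and no lookahead, and whether $\ln\frac T\delta$ can be replaced by $\ln\frac1\delta$ when $\delta$ is large. We have not optimized the constants.

**Motivation.** Our results apply to the two scenarios discussed in [GKM+26].

*Scenario 1: A server running many jobs.* The cache stays warm between jobs, and an adversary times every job. Cost-DP protects only the sum of the jobs' miss counts. Theorem 1.2 protects all of the counts jointly, with $O(L)$ extra misses per job. The server issues its dummy misses before it replies.

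*Scenario 2: An observed memory bus.* The adversary sees when main memory is accessed, while the addresses are hidden by Oblivious RAM [GO96]. This calls for sequence-DP. Theorem 1.3 provides it whenever requests are queued or batched shortly before they are served. As in [GKM+26], the algorithm's own bookkeeping is assumed to be invisible.

**Techniques and Earlier Work.** We pad each window up to a noisy *budget*. The budget must cover the true misses of its own window, and one request may change the whole vector of budgets by only $O(1)$ in $\ell_1$. There are three obstacles.

First, one request can cost many misses. Reineke and Salinger [RS15] studied this sensitivity for the total cost and suggested its relevance to DP. They showed that it is $k+1$ for LRU and $\Omega(\log k)$ for every randomized demand paging algorithm. We use a fractional algorithm that admits and marks a page gradually, over $\ell$ requests (Section 3). Delayed marking with exponential weights comes from the finely-competitive paging of Blum, Burch, and Kalai [BBK99], and driving fractional evictions by a common clock comes from [BBN12]. Our weights turn from exponential to linear, which gives constant $\ell_1$-sensitivity for the whole sequence of costs in a phase.

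Second, one request can shift all later phase boundaries. This may barely change the total cost, yet move misses between arbitrarily many windows. We group the phases into epochs using the private partitioning technique of [DNRR15]. Only the first phase of an epoch needs a stable budget. Every later phase is cheap, and is paid for by a quantity computed from the current window alone (Section 5).

Third, the integral algorithm must stay within budget in every window. The high-probability guarantees of [KKKM13] concern the total cost and rely on restarts, whose overhead grows with $k$. We give an online rounding with additive error $O(\log\frac T\delta)$ on all intervals simultaneously (Section 4). It follows the familiar pattern of independent rounding followed by repair, used for example in [DN24].

Repeated observations are the subject of DP under continual observation [DNPR10]. Noisy padding also underlies differentially oblivious algorithms [CCMS19] and DP traffic shaping [SVG+23]. In the latter, the privacy loss is composed over the intervals, whereas ours does not grow with their number.

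## 2 Preliminaries

For numbers $a_t$ indexed by time, write $a(I)=\sum_{t\in I}a_t$. Let $(a)_+=\max\{a,0\}$. Fix an integer $\ell\ge1$, chosen in Section 5, and put

$$K=k\ell,\qquad \gamma=\begin{cases}e^{-\ell}&\text{if }\ell<\ln k,\\ 0&\text{otherwise.}\end{cases}$$

For a time interval $I$, let $c_I(p)$ be the number of requests to page $p$ in $I$, capped at $\ell$. Define

$$D(I)=\sum_p c_I(p),\qquad \mathsf{ex}(I)=(D(I)-K)_+ .$$

The function $D$ is monotone under inclusion, and appending a request raises it by at most one. Let $\mathsf{pack}(I)$ be the maximum of $\sum_J\mathsf{ex}(J)$ over all families of disjoint subintervals $J$ of $I$.

**Lemma 2.1.** *Replacing one request changes $D(I)$ and $\mathsf{pack}(I)$ by at most $1$, and does not change them if the request is outside $I$. Moreover, $D([T])\le\ell\cdot\mathsf{OPT}$ and $\sum_j\mathsf{pack}(I_j)\le\mathsf{pack}([T])\le\ell\cdot\mathsf{OPT}$.*

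*Proof.* A replacement lowers at most one capped count by one and raises at most one by one. It affects at most one interval of a disjoint family. An interval $J$ with $d$ distinct pages has $D(J)\le\ell d$, and it forces at least $d-k$ loads during $J$. If $J=[T]$, it forces $d$ loads. ∎

We use post-processing, adaptive composition, and the following two mechanisms [DR14, Theorems 3.6 and 3.23]. Here $\mathrm{Lap}(b)$ is the Laplace distribution, so $\Pr[|\mathrm{Lap}(b)|>a]=e^{-a/b}$.

**Fact 2.2.** *(a) Adding independent $\mathrm{Lap}(s/\varepsilon')$ noise to each coordinate of a vector of $\ell_1$-sensitivity at most $s$ is $\varepsilon'$-DP.*

*(b) Let $f_1,f_2,\dots$ have sensitivity $1$, let $\theta$ be a constant, and draw $\rho\sim\mathrm{Lap}(2/\varepsilon')$ and $\nu_t\sim\mathrm{Lap}(4/\varepsilon')$ independently. Releasing the first $t$ with $f_t+\nu_t\ge\theta+\rho$, or that there is none, is $\varepsilon'$-DP.*

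## 3 Soft Marking

Soft marking is a deterministic process defined for a pair $(A,B)$ of intervals. Here $B=(s,s']$, and the *reference interval* $A$ either ends at $s$ or is empty. For $s\le t\le s'$, let $B_t=(s,t]$, $c_t(p)=c_{B_t}(p)$, and $o(p)=c_A(p)$. Think of a page as having $\ell$ pieces. A request in $A\cup B$ admits one piece, a request in $B$ marks one piece, and a clock $y$ evicts unmarked pieces.

Let $\sigma(z)=\ln(1+e^z)$, with $\sigma(-\infty)=0$. This function is convex and satisfies

$$z\le\sigma(z)\le e^z,\qquad 0<\sigma'(z)<1,\qquad \sigma(z+1)\le e\,\sigma(z),\qquad \sigma'(z+1)\le e\,\sigma'(z).$$

For $y\in[-\infty,\ell]$ and $o,c\in\{0,\dots,\ell\}$, define

$$v(y,o,c)=\min\{\sigma(y-c),\ o,\ \ell-c\},$$

$$g(y,o,c)=(\ell-o-c)_++v(y,o,c)=\min\{\ell-c,\ (\ell-o-c)_++\sigma(y-c)\}.$$

The value $g$ is the number of absent pieces. It is continuous, nondecreasing and $1$-Lipschitz in $y$. Raising $o$ or $c$ by one lowers it by an amount in $[0,2]$. Also, $g(\ell,o,c)=g(y,0,c)=\ell-c$. The number of pieces held at time $t$ with clock $y$ is

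$$\Lambda_t(y)=\sum_p\big(\ell-g(y,o(p),c_t(p))\big)=D(A\cup B_t)-\sum_p v(y,o(p),c_t(p)).\tag{1}$$

It is continuous and nonincreasing in $y$, and $\Lambda_t(\ell)=D(B_t)$. Moreover, $0\le\Lambda_t(y)-\Lambda_{t-1}(y)\le2$.

The *clock* $Y_t$ is the least $y\in[-\infty,\ell]$ with $\Lambda_t(y)\le K$, or $\ell$ if there is none. It is nondecreasing in $t$, and

$$\Lambda_t(y)\ge K\ \text{ if }-\infty<y\le Y_t,\qquad\quad \Lambda_t(y)\le K\ \text{ if }Y_t\le y<\ell.\tag{2}$$

The *state* is $x_t(p)=g(Y_t,o(p),c_t(p))/\ell$, and $x_s$ is called the *opening state*. By the definition of $g$,

$$c_{B_t}(p)\ \le\ \ell\,(1-x_t(p))\ \le\ c_{A\cup B_t}(p).\tag{3}$$

If $D(B_t)\le K$, then $\sum_p(1-x_t(p))=\Lambda_t(Y_t)/\ell\le k$. Finally, let $\hat Y_t=\max\{Y_t,-\ell\}$. The *charge* of a request $t\in B$ is

$$u_t=\tfrac1\ell\, g\big(\hat Y_{t-1},o(r_t),c_{t-1}(r_t)\big)\ \ge\ x_{t-1}(r_t).$$

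Both $x_t$ and $u_t$ depend only on the requests up to time $t$, and not on where $B$ ends.

**Lemma 3.1** (Cost)**.** *Suppose that $D(A)\ge K$ and $X:=\mathsf{ex}(A\cup B)\ge1$. Then $u(J)\le12X+\gamma|J|$ for every $J\subseteq B$.*

*Proof.* The summand $(\ell-o-c)_+$ of $g$ is positive only for requests that increase $D(A\cup B_t)$. There are $D(A\cup B)-D(A)\le X$ of these, so this summand contributes at most $X$ to $u(J)$.

The summand $v$ is positive only for requests with $c_{t-1}(r_t)<\ell$. There are $D(B)\le K+X$ of these. Call such a request *low* if $Y_{t-1}-c_{t-1}(r_t)<-\ell$, and *high* otherwise.

A low request has $v\le\sigma(-\ell)\le e^{-\ell}$. So low requests contribute at most $\frac{e^{-\ell}}\ell\min\{|J|,K+X\}$. This is at most $\gamma|J|$ if $\ell<\ln k$, and at most $1+X\le2X$ otherwise.

For a high request, $\hat Y_{t-1}=Y_{t-1}$. For each integer $y\in[-\ell,Y_{s'}]$, let $\tau(y)$ be the first $t\ge s$ with $Y_t\ge y$. By (1) and (2),

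$$\sum_p v\big(y,o(p),c_{\tau(y)}(p)\big)\le X.\tag{4}$$

We assign each high request to a different term of these sums. Fix a page $p$ and let $z_y=y-c_{\tau(y)}(p)$. Then $z_{-\ell}\le-\ell$ and $z_{y+1}\le z_y+1$. For a high request $t$ to $p$, put

$$c=c_{t-1}(p),\qquad y_0=\lfloor Y_{t-1}\rfloor,\qquad z=y_0-c\ge-\ell .$$

Assign to $t$ the largest integer $y\in[-\ell,y_0]$ with $z_y\le z$. Since $\tau(y_0)\le t-1$, we have $z_{y_0}\ge z$, and therefore $z_y=z$. Now $\sigma(Y_{t-1}-c)\le e\,\sigma(z)$ and $c_{\tau(y)}(p)\le c$, so

$$v(Y_{t-1},o(p),c)\le e\cdot v\big(y,o(p),c_{\tau(y)}(p)\big).$$

Suppose that a later high request $t'$ to $p$ were assigned the same $y$. It would have the same $z$ and a larger count, so $\lfloor Y_{t'-1}\rfloor\ge y_0+1$. But $\tau(y_0+1)\ge t$, which gives $z_{y_0+1}\le(y_0+1)-(c+1)=z$. Hence $t'$ is assigned a value of at least $y_0+1$, a contradiction.

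Summing (4) over at most $2\ell+1$ values of $y$, the high requests contribute at most $e(2\ell+1)X/\ell\le9X$. ∎

**Lemma 3.2** (Stability)**.** *For any pair $(A,B)$ and any $\mathcal R\sim\mathcal R'$, the corresponding charges satisfy $\sum_{t\in B}|u_t-u'_t|\le40$.*

*Proof.* Primes refer to $\mathcal R'$. Suppose that the request at time $t^*$ is changed from $q$ to $q'$. In the first sum in (1), the terms of $q$ and $q'$ move in opposite directions by at most $2$ each. Hence $|\Lambda_t(y)-\Lambda'_t(y)|\le2$ for all $t$ and $y$.

The time $t^*$ contributes at most $1$. For $t\ne t^*$, let $o,c$ and $o',c'$ be the counts of $r_t$ before this request in the two runs. Then

$$\ell\,|u_t-u'_t|\le\big|g(\hat Y_{t-1},o,c)-g(\hat Y'_{t-1},o,c)\big|+\big|g(\hat Y'_{t-1},o,c)-g(\hat Y'_{t-1},o',c')\big|.$$

The second term is at most $2$. It vanishes except at the first $\ell$ requests in $B\setminus\{t^*\}$ to each of $q$ and $q'$. So these terms sum to at most $4\ell$.

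For the first term, we claim that for almost every $y$,

$$\partial_y g(y,o,c)\le e\,\big(\Lambda_t(y)-\Lambda_{t-1}(y)\big).\tag{5}$$

Indeed, if the derivative is nonzero, then $c<\ell$, $g(y,o,c)=(\ell-o-c)_++\sigma(y-c)$, and the derivative equals $\sigma'(y-c)$. In that case,

$$\Lambda_t(y)-\Lambda_{t-1}(y)=g(y,o,c)-g(y,o,c+1)\ge\sigma(y-c)-\sigma(y-c-1)\ge\sigma'(y-c)/e .$$

For $y\in(-\ell,\ell)$, let $S_y$ be the set of times $t$ for which $y$ lies strictly between $\hat Y_{t-1}$ and $\hat Y'_{t-1}$. For such $t$, (2) shows that one of $\Lambda_{t-1}(y)$ and $\Lambda'_{t-1}(y)$ is at most $K$ and the other is at least $K$. So $|\Lambda_{t-1}(y)-K|\le2$. Since $\Lambda_t(y)$ is nondecreasing in $t$ with steps of at most $2$,

$$\sum_{t\in S_y}\big(\Lambda_t(y)-\Lambda_{t-1}(y)\big)\le6 .$$

Integrating (5) over $y\in(-\ell,\ell)$, the first terms sum to at most $12e\ell$. The total is at most $1+4+12e\le40$. ∎

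## 4 Rounding on All Intervals

A *fractional schedule* for $\mathcal R$ is a sequence $x_0,\dots,x_T\in[0,1]^n$ with $x_0\equiv1$ such that, for all $t\ge1$,

$$\sum_p(1-x_t(p))\le k\qquad\text{and}\qquad x_t(p)\ge x_{t-1}(p)\ \text{ for }p\ne r_t .$$

We do not require $x_t(r_t)=0$. The *price* of request $t$ is $b_t=x_{t-1}(r_t)$.

**The rounding.** Each page $p$ has an independent threshold $\theta(p)$, uniform in $[0,1]$, which is redrawn after each request to $p$. The page is *flagged* at step $t$ if $\theta(p)\le2x_{t-1}(p)$. On a miss with a full cache, evict a flagged page if one is cached. Otherwise perform a *forced eviction*: evict a cached page $q$ with probability proportional to $x_{t-1}(q)$, or arbitrarily if all these weights are zero.

**Theorem 4.1.** *Fix a fractional schedule and $\lambda\ge1$. With probability at least $1-3T^2e^{-\lambda}$, the rounding incurs at most $60(b(I)+\lambda)$ misses in every interval $I$.*

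*Proof.* Let $H_t$ be the set of pages that are unflagged and absent at the start of step $t$. A miss with $r_t\in H_t$ is a *surprise*. Every other miss is a request to a flagged page. We have $H_1=\emptyset$, and a flagged page stays flagged until it is requested. So a page enters $H$ only through a forced eviction.

*Step 1: $H_t$ is small.* Let $U=\{p:x_{t-1}(p)<\frac12\}$ and $\mu=\sum_{p\in U}x_{t-1}(p)$. All unflagged pages lie in $U$, and $|U|\le k+\mu$. The number $Z$ of flagged pages in $U$ is a sum of independent indicators with mean $2\mu$, so $\mathbb E e^{-Z}\le e^{-2(1-1/e)\mu}\le e^{-\mu}$. Thus, except with probability $e^{-\lambda}$, at most $k+\lambda$ pages are unflagged at step $t$. Assume this for all $t$. At a forced eviction all $k$ cached pages are unflagged, so $|H_t|\le\lambda$. Hence $|H_t|\le\lambda+1\le2\lambda$ at all times.

*Step 2: Flagged requests.* Fix $I$ and let $W=b(I)$. Let $\Phi$ count the requests in $I$ to flagged pages. Different requests use different thresholds, so $\mathbb Ee^\Phi\le e^{2(e-1)W}$. Except with probability $e^{-\lambda}$, we have $\Phi\le4W+\lambda$.

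*Step 3: Short evictions.* Let $S$ be the number of surprises in $I$. Consider a surprise at step $s$ that causes a forced eviction, and let $a_s=|H_s|\ge1$. The cached pages have total weight

$$\sum_{q\text{ cached}}x_{s-1}(q)\ \ge\sum_{p\text{ absent}}(1-x_{s-1}(p))\ \ge\ a_s/2 .$$

Call the eviction *short* if the evicted page is next requested at a time $t$ with $b((s,t])<a_s/4$. A cached page $q$ that is next requested at time $t$ has $x_{s-1}(q)\le b_t$. So the pages whose eviction would be short have total weight less than $a_s/4$. Given the past, the eviction is therefore short with probability at most $\frac12$.

Since $(1+e)/2\le e^{5/8}$, the quantity $\exp(\#\text{short}-\frac58\#\text{surprises})$ is a supermartingale along $I$. Except with probability $e^{-\lambda}$, at most $\frac58S+\lambda$ evictions in $I$ are short.

*Step 4: The remaining evictions.* The *parent* of a surprise at time $t$ is the step $s$ at which $r_t$ was last evicted. This eviction was forced, and $r_t$ belongs to $H_{s+1},\dots,H_t$. Different surprises have different parents. Let $G$ be the set of surprises $s\in I$ that are parents of surprises in $I$ and whose eviction is not short. We claim that $|G|\le16W$.

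Write $\pi_s=b([1,s])$. For $s\in G$ with child $t$, define the real interval

$$J_s=\big(\pi_s+a_s/8,\ \pi_s+a_s/4\big)\subseteq(\pi_s,\pi_t).$$

All the $J_s$ lie in one interval of length $W$. Fix a point $z$ in their union, and let $s^*$ be the latest element of $G$ with $z\in J_{s^*}$. Take any other $s\in G$ with $z\in J_s$, and let $t$ be its child. Then $\pi_{s^*}<z<\pi_t$, so $s<s^*<t$. Hence the page evicted at step $s$ lies in $H_{s^*}\setminus\{r_{s^*}\}$. These pages are distinct for distinct $s$, so at most $a_{s^*}$ of the intervals contain $z$. Moreover,

$$a_s/4>z-\pi_s\ge z-\pi_{s^*}>a_{s^*}/8 .$$

Therefore $\sum_{s:\,z\in J_s}1/a_s\le2$. Integrating over $z$ gives $|G|/8\le2W$, as claimed.

*Step 5: Conclusion.* Among the surprises in $I$, at most $2\lambda$ have a parent before $I$, by Step 1. At most $\Phi$ have a parent that is a flagged request in $I$. Each of the others has a parent that is short or belongs to $G$. Thus

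$$S\le2\lambda+\Phi+\big(\tfrac58S+\lambda\big)+16W ,$$

and so $S\le\frac83(20W+4\lambda)$. The number of misses in $I$ is at most $\Phi+S\le60(W+\lambda)$. A union bound over the $T$ steps and the at most $T^2$ intervals completes the proof. ∎

## 5 A Window-DP Algorithm

In this section we prove Theorem 1.2. Set

$$\ell=\max\big\{1,\ \lceil\ln\min\{k,T/\Gamma\}\rceil\big\},\qquad \Delta=10^4L .$$

Then $\gamma T\le\Gamma$. The algorithm has four components, all of which run online.

1. **Epochs.** At the start of an epoch, draw $\rho\sim\mathrm{Lap}(4/\varepsilon)$. After request $t$, draw $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$, and close the epoch if $D(\text{epoch so far})+\nu_t\ge K+2\Delta+\rho$. Call the epochs $E_1,E_2,\dots$, and let $E_0=\emptyset$.

2. **Phases.** Split each epoch greedily into *phases*, which are maximal intervals with $D\le K$. The reference interval of the first phase of $E_i$ is $E_{i-1}$. The reference interval of any *later* phase is the phase before it. For $t$ in a phase $B$ with reference interval $A$, let $x_t$ and $u_t$ be the state and charge of soft marking on $(A,B)$.

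3. **Serving.** Let $\hat x_0\equiv1$ and $\hat x_t(r_t)=x_t(r_t)$. For $p\ne r_t$, let $\hat x_t(p)=\max\{\hat x_{t-1}(p),x_t(p)\}$. Since every phase has $D\le K$, this is a fractional schedule. Denote its prices by $b_t$, and serve the requests by rounding it as in Section 4. Let $M_j$ be the resulting number of misses in $I_j$.

4. **Padding.** For $t\in E_i$, let $\bar u_t$ be the charge of soft marking on $(E_{i-1},E_i)$. At the end of window $j$, draw $\zeta_j\sim\mathrm{Lap}(220/\varepsilon)$ and compute
$$F_j=\bar u(I_j)+27\,\mathsf{pack}(I_j),\qquad N_j=\min\Big\{|I_j|,\ \big\lceil60\,(F_j+\zeta_j+\gamma|I_j|+116\Delta)\big\rceil\Big\}.$$
Then incur $(N_j-M_j)_+$ dummy misses.

Thus $\mathsf{cnt}_j=\max\{M_j,N_j\}\le|I_j|$. Note that $\bar u_t=u_t$ during the first phase of each epoch.

### 5.1 The Budgets Cover the Prices

Call the partition into epochs *regular* if every epoch has $D\le K+3\Delta$ and every epoch except possibly the last has $D\ge K+\Delta$.

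**Lemma 5.1.** *If the partition is regular, then $\sum_{t\in E_i}(b_t-u_t)_+\le3\Delta$ for every $i$.*

*Proof.* List the states in order of time, inserting the opening state of each phase before that phase. Follow the value of a page $p$ while it is not requested. Within a phase this value does not decrease, because the clock does not. It also does not decrease between a phase $B$ and the next phase of the same epoch. Indeed, by (3), the last state of $B$ is at most $1-c_B(p)/\ell$, and the next opening state is at least this.

Now consider the start of $E_i$ for $i\ge2$, and let $x$ be the last state of $E_{i-1}$. Since $D(E_{i-1})>K$, the last phase $B$ of $E_{i-1}$ is a later phase. So its reference interval $A$ lies in $E_{i-1}$, and $D(A\cup B)>K$. Its final clock is therefore finite, and (2) gives $\sum_p(1-x(p))=k$. Define

$$d(p)=c_{E_{i-1}}(p)/\ell-(1-x(p)).$$

By (3), we have $d(p)\ge0$, and the opening state of $E_i$ is at least $x(p)-d(p)$ at $p$. Also, $\sum_pd(p)=(D(E_{i-1})-K)/\ell\le3\Delta$.

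Let $t\in E_i$ and $p=r_t$. If $p$ has no earlier request in $E_{i-1}\cup E_i$, then $u_t=1\ge b_t$. Otherwise, let $s$ be the previous request to $p$, so that $b_t=\max_{s\le t'<t}x_{t'}(p)$. If $s\in E_i$, then $b_t\le u_t$ by the first paragraph. If $s\in E_{i-1}$, then $b_t\le u_t+d(p)$. The last case occurs at most once per page in $E_i$. ∎

**Lemma 5.2.** *If the partition is regular, then $b(I_j)\le F_j+\gamma|I_j|+114\Delta$ for every $j$.*

*Proof.* Write $I=I_j$. First phases contribute at most $\bar u(I)$ to $u(I)$.

A later phase $B$ with reference interval $A$ has $D(A)=K$ and $1\le\mathsf{ex}(A\cup B)\le3\Delta$. By Lemma 3.1, it contributes at most $12\,\mathsf{ex}(A\cup B)+\gamma|B\cap I|$. If $B$ meets $I$, then $A\cup B\subseteq I$, unless $B$ is the first, second, or last of the phases meeting $I$. The intervals $A\cup B$ contained in $I$ split into two disjoint families, according to the parity of the index of $B$. Hence

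$$u(I)\le\bar u(I)+24\,\mathsf{pack}(I)+108\Delta+\gamma|I| .$$

Each epoch meeting $I$, other than the first and last such epoch, lies in $I$ and has $\mathsf{ex}\ge\Delta$. So at most $\mathsf{pack}(I)/\Delta+2$ epochs meet $I$. Lemma 5.1 now gives $b(I)\le u(I)+3\,\mathsf{pack}(I)+6\Delta$. ∎

**Lemma 5.3.** *If the partition is regular, then $\sum_jF_j\le52\,\ell\cdot\mathsf{OPT}+\gamma T$.*

*Proof.* In $E_1$, only requests that increase $D$ have a nonzero charge. So $\bar u(E_1)\le D(E_1)\le\ell\cdot\mathsf{OPT}$. For $i\ge2$, Lemma 3.1 gives $\bar u(E_i)\le12\,\mathsf{ex}(E_{i-1}\cup E_i)+\gamma|E_i|$. Splitting by the parity of $i$, these bounds sum to at most $24\,\mathsf{pack}([T])+\gamma T$. The claim follows from Lemma 2.1. ∎

### 5.2 The Targets Are Private

**Lemma 5.4.** *The vector $N=(N_1,\dots,N_m)$ is $\varepsilon$-DP.*

*Proof.* The probability of a given partition into epochs is a product with one factor per epoch. That factor is the probability that the test in component 1, started at the beginning of the epoch, first succeeds at its end. For the last epoch, it is the probability that the test does not succeed before time $T$. Each factor depends only on the requests in its own epoch. So replacing one request changes one factor, and by Lemma 2.1 and Fact 2.2(b) the ratio is at most $e^{\varepsilon/2}$. The partition is therefore $(\varepsilon/2)$-DP.

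Now fix any partition, regular or not. A request belongs to at most two of the pairs $(E_{i-1},E_i)$, and to one window. By Lemmas 3.2 and 2.1, the vector $(F_j)_j$ has $\ell_1$-sensitivity at most $2\cdot40+27\le110$. So, given the partition, $(F_j+\zeta_j)_j$ is $(\varepsilon/2)$-DP by Fact 2.2(a). The lemma follows by composition and post-processing. ∎

*Proof of Theorem 1.2.* Let $\mathcal E$ be the event that every Laplace variable has absolute value at most $\Delta/4$ and that the conclusion of Theorem 4.1 holds with $\lambda=\Delta$. That theorem applies after conditioning on the epochs, which determine the schedule. There are at most $3T$ Laplace variables, each of scale at most $220/\varepsilon$. So, on every input,

$$\Pr[\neg\mathcal E]\le3T(\delta/T)^{11}+3T^2e^{-\Delta}\le\frac\delta{4T}.$$

On $\mathcal E$, a closed epoch has $D\ge K+\frac32\Delta$, and every epoch has $D\le K+\frac52\Delta+1$. So the partition is regular. By Theorem 4.1 and Lemma 5.2,

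$$M_j\le60\,(F_j+\gamma|I_j|+115\Delta).$$

Since also $M_j\le|I_j|$, we get $M_j\le N_j$. Thus $\mathsf{cnt}=N$ on $\mathcal E$.

For privacy, Lemma 5.4 gives, for $\mathcal R\sim\mathcal R'$ and any set $S$,

$$\Pr[\mathsf{cnt}(\mathcal R)\in S]\le e^\varepsilon\Pr[\mathsf{cnt}(\mathcal R')\in S]+(1+e^\varepsilon)\frac\delta{4T},$$

and the last term is at most $\delta$.

For the cost, on $\mathcal E$ we have $N_j\le O(\min\{|I_j|,L\})+60(F_j+\gamma|I_j|)$. By Lemma 5.3 and $\gamma T\le\Gamma$, the total is $O(\ell)\cdot\mathsf{OPT}+O(\Gamma)$. The cost never exceeds $T$, so the complement of $\mathcal E$ adds at most $1\le\Gamma$ to the expectation. ∎

## 6 Sequence-DP with Lookahead

We prove Theorem 1.3 by moving all loads to the front of their window. The point to check is that this needs no extra cache space.

*Proof of Theorem 1.3.* Use windows of length $w$, the last one possibly shorter. Then $\eta T\le\Gamma\le2\eta T$. At the first step of $I_j$, all requests of $I_j$ are known. Simulate the algorithm of Theorem 1.2 on them, to obtain its count $\mathsf{cnt}_j$ and the set $V_j$ of pages that it holds afterwards. Let $V_0=\emptyset$ and $\mathsf{cnt}_0=0$. The real cache performs a load in exactly the first

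$$s_j=\min\{|I_j|,\ \mathsf{cnt}_{j-1}+\mathsf{cnt}_j\}$$

steps of $I_j$. The resulting binary sequence is a function of $\mathsf{cnt}$, so it is $(\varepsilon,\delta)$-DP. The cost is at most $2\sum_j\mathsf{cnt}_j$, which gives the stated bounds. It remains to choose the loads so that every request is served.

Let $Q$ be the set of pages requested in $I_j$. Let $Z=V_{j-1}\cup Q$ and $f=|Q\setminus V_{j-1}|$. Then $f\le\mathsf{cnt}_j$, $|Z|\le k+f$, and $V_j\subseteq Z$. Each load follows the first applicable rule below.

1. If a page of $Q$ is absent, load the absent page of $Q$ that is requested first in $I_j$. Use an empty slot or evict a page outside $Z$, if possible. Otherwise evict a page outside $Q$, which exists because $|Q|\le w\le k$.
2. If fewer than $\min\{k,|Z|\}$ pages of $Z$ are cached, load an absent page of $Z$, using an empty slot or evicting a page outside $Z$.
3. Otherwise, perform a dummy load.

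We show by induction that at most $\mathsf{cnt}_{j-1}$ pages of $V_{j-1}$ are absent at the start of $I_j$. Given this, at most $f+\mathsf{cnt}_{j-1}$ pages of $Z$ are absent at that time. In particular, at most $s_j$ pages of $Q$ are absent. The $i$-th of them is loaded at the $i$-th step of the window, which is no later than its first request. No page of $Q$ is evicted during $I_j$, so every request is served.

Each load increases the number of cached pages of $Z$ by one, until this number reaches $\min\{k,|Z|\}$. So at the end of $I_j$, the number of absent pages of $Z$ is at most

$$\max\{0,\ |Z|-k,\ f+\mathsf{cnt}_{j-1}-s_j\}.$$

If $I_j$ is not the last window, then $|I_j|=w\ge\mathsf{cnt}_{j-1}$, and so $s_j\ge\mathsf{cnt}_{j-1}$. The maximum is then at most $f\le\mathsf{cnt}_j$. Since $V_j\subseteq Z$, this completes the induction. ∎

## 7 Lower Bounds

*Proof of Theorem 1.4.* Let $d_0=\lfloor\frac1\varepsilon\ln(1+\frac\varepsilon{2\delta})\rfloor$. The assumptions give $\varepsilon/\delta\ge T\ge4$ and $\varepsilon/\delta\ge(T/\delta)^{1/3}$. Hence $d_0\ge1$ and $d_0=\Omega(L)$. Suppose that $\mathcal R$ and $\mathcal R'$ differ in at most $d\le d_0$ positions. Applying the privacy guarantee $d$ times gives, for any observable event $S$,

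$$\Pr_{\mathcal R}[S]\le e^{d\varepsilon}\Pr_{\mathcal R'}[S]+\delta\,\frac{e^{d\varepsilon}-1}{e^\varepsilon-1}\le e^d\Pr_{\mathcal R'}[S]+\frac12.\tag{6}$$

By averaging, this also holds when $\mathcal R'$ is random.

*Part 1.* Fix $\mathcal R$ and $j$, and let $d=\min\{|I_j|,d_0\}$. Form $\mathcal R'$ by replacing the first $d$ requests of $I_j$ with independent uniform pages. Given the past, each of them is cached with probability at most $k/n$. Hence

$$\Pr_{\mathcal R'}[\mathsf{cnt}_j\le d/2]\le2^d(k/n)^{d/2}\le(4e)^{-d}.$$

By (6), $\Pr_{\mathcal R}[\mathsf{cnt}_j\le d/2]\le\frac34$. So $\mathbb E\,\mathsf{cnt}_j\ge d/8$ on $\mathcal R$, and we sum over $j$.

*Part 2.* Split time into $\lfloor T/2w\rfloor$ blocks of $2w$ steps, and let $d=\min\{w,d_0\}$. In one block, replace $d$ requests of the second half with distinct, uniformly random pages. These pages are independent of the cache at the start of the block. So at least half of them are cached at that time with probability at most $2^d(k/n)^{d/2}$. Each of the others must be loaded during the block. As in Part 1, the block has at least $d/8$ loads in expectation on $\mathcal R$, and we sum over the blocks.

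*Part 3.* Let $\mathcal R$ cycle through $k$ pages. Split time into $\lfloor T/2k\rfloor$ blocks of $2k$ steps, and let $d=\min\{k,d_0\}$. In one block, replace $d$ requests of the second half with distinct pages outside the cycle. The block then contains $k+d$ distinct pages, so it has at least $d$ loads with certainty. By (6), it has at least $d$ loads on $\mathcal R$ with probability at least $\frac12$. We again sum over the blocks. ∎

*Proof of Proposition 1.5.* Let $w\le k$ be the lookahead, with $w=1$ for a window algorithm. Put $h=\lceil32\eta k\rceil\le k$, and request independent uniform pages from a set of size $k+h$.

At the start of a block of $2w$ steps, at least $h$ of these pages are absent. The second half of the block is independent of the cache at that time. It requests any given page with probability at least $1-e^{-w/2k}\ge w/4k$. There are at least $T/4w$ blocks, so the expected cost is at least $hT/16k$. Since $\eta T\le hT/32k$,

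$$\alpha\cdot\mathbb E\,\mathsf{OPT}\ge\frac{hT}{32k}.$$

To bound $\mathsf{OPT}$, split the sequence into rounds, each ending as soon as it contains $k$ distinct pages. The round lengths are independent, with mean

$$\mu=(k+h)\sum_{i=h+1}^{k+h}\frac1i,\qquad\text{so}\qquad k\ln\Big(1+\frac k{2h}\Big)\le\mu\le k^2 .$$

The expected remaining length of an unfinished round is at most $\mu$. By Wald's identity, the expected number of rounds is therefore at most $T/\mu+1$. An offline algorithm that evicts only pages not requested in the current round pays at most $k$ in the first round, and at most $h$ in each later one. So $\mathbb E\,\mathsf{OPT}\le k+hT/\mu\le2hT/\mu$. It follows that $\alpha\ge\frac1{64}\ln(1+\frac k{2h})$. Finally, $k/h\ge\frac1{64}\min\{k,1/\eta\}$. ∎
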